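# Optimal Sparsification of Monotone Functions of Low Curvature, with and without $k$-Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudla and Živný gave an efficient algorithm that sparsifies sums of monotone $k$-submodular functions of low curvature on $n$ elements. In the worst case it keeps order $n^2k\log(k+1)/\varepsilon^2$ terms. We achieve the optimal size in polynomial time, and we do so without assuming $k$-submodularity. If each marginal gain of each summand is known up to a factor $\rho$, the optimal size is $\Theta(nk(1+(\rho-1)\ln\rho/\varepsilon^2))$. For $k$-submodular summands of curvature $c$ bounded away from $1$, it is $\Theta(nk(1+c^2/\varepsilon^2))$. For monotone $k$-submodular summands of arbitrary curvature we obtain $O(nk\log n/\varepsilon^2)$.

## 1 Introduction

Benczúr and Karger [BK96] showed that a nearly linear number of reweighted edges approximates every cut of a graph. Batson, Spielman and Srivastava [BSS12] made this number linear. Rafiey and Yoshida [RY22] asked the same question for sums of submodular functions, and Kudla and Živný [KŽ23] for sums of $k$-submodular functions.

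Let $E$ be a set of size $n$, and put $V=E\times[k]$ and $M=nk$. We identify a $k$-tuple of disjoint subsets of $E$ with a set $A\subseteq V$ containing at most one pair $(e,j)$ for each $e$. Let $\mathcal D$ be the family of these sets. For $f:\mathcal D\to\mathbb R$, the *marginal gain*
$$\Delta_vf(A)=f(A\cup\{v\})-f(A)$$
is defined when $v\notin A$ and $A\cup\{v\}\in\mathcal D$. For $y\in\mathbb R^V$ we write $y(A)=\sum_{v\in A}y_v$.

The function $f$ is *monotone* if all marginal gains are non-negative. A monotone $f$ is *$k$-submodular* if and only if it has diminishing returns, that is, $\Delta_vf(B)\le\Delta_vf(A)$ for $A\subseteq B$ [WŽ16]. Its *curvature* $c_f$ is then the least $c\in[0,1]$ such that $\Delta_vf(A)\ge(1-c)\Delta_vf(\varnothing)$ for all $v$ and $A$.

Let $F=\sum_{i=1}^Nf_i$, where each $f_i:\mathcal D\to\mathbb R_{\ge0}$ is given by an evaluation oracle. An *$\varepsilon$-sparsifier* is a vector $w\in\mathbb R_{\ge0}^N$ with
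$$\Big|\sum_iw_if_i(A)-F(A)\Big|\le\varepsilon F(A)\qquad\forall A\in\mathcal D.$$
Its *size* is the number of nonzero entries. We assume $\varepsilon\le1/2$ throughout. Sampling according to the peak contributions $p_i=\max_{A:F(A)\neq0}f_i(A)/F(A)$ gives the following.

**Theorem 1 ([KŽ23]).** *Let the $f_i$ be monotone $k$-submodular, with curvature at most a constant $c<1$. For any fixed failure probability, an $\varepsilon$-sparsifier of expected size $O(\varepsilon^{-2}n\log(k+1)\sum_ip_i)$ can be found in polynomial time.*

The sum $\sum_ip_i$ can equal $nk$ even when $c=0$, so this bound is quadratic in $n$ in the worst case.

More is known for $k=1$. Monotone submodular sums have sparsifiers of size $O(n^2/\varepsilon^2)$ [KK24], and even $\widetilde O(n/\varepsilon^2)$ [JLLS23, KPS24]. Bao et al. [B+26] obtain $O(n^2\log n/\varepsilon^2)$ without monotonicity, and name $k$-submodular functions as an open direction. For the related $\ell_1$ problem, Reis and Rothvoss [RR26] prove that $O(n/\varepsilon^2)$ terms suffice, but give no polynomial-time construction.

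**Contributions.** Our main result is that low curvature alone gives linear size. Call the summands *$\rho$-bounded* if the input includes numbers $\ell_{iv}\ge0$ with
$$\ell_{iv}\le\Delta_vf_i(A)\le\rho\,\ell_{iv}\qquad\text{for all }i,v,A.$$
The summands of Theorem 1 are $\frac1{1-c}$-bounded, with $\ell_{iv}=(1-c)\Delta_vf_i(\varnothing)$. In general, a $\rho$-bounded function need not be submodular or even subadditive.

Below, *efficiently* means with probability at least $1-\delta$, in expected time polynomial in $N,n,k,1/\varepsilon,1/\delta$ and the bit length of the (rational) input and oracle values. All implicit constants are absolute.

**Theorem 2.** *For $\rho$-bounded summands, one can efficiently find an $\varepsilon$-sparsifier of size*
$$O\Big(nk\Big(1+\frac{(\rho-1)\ln\rho}{\varepsilon^2}\Big)\Big).$$

Under $k$-submodularity, the dependence on $1/(1-c)$ becomes logarithmic, and the curvature assumption can be dropped.

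**Theorem 3.** *Let the $f_i$ be monotone $k$-submodular with curvature at most $c\in[0,1]$, and let $\gamma=\min\{n,1/(1-c_F)\}$. Given $c$ and $\gamma$, one can efficiently find an $\varepsilon$-sparsifier of size*
$$O\Big(nk\Big(1+\frac{c^2\ln(2\gamma)}{\varepsilon^2}\Big)\Big).$$
*The same holds with any larger $\gamma\le n$. In particular, $c=1$ and $\gamma=n$ may always be used.*

**Theorem 4.** *There is a constant $C$ with the following property. Let $k\ge1$ and $\varepsilon\le1/5500$. Consider either*

1. *$\rho$-bounded summands, and $\Lambda=(\rho-1)\ln\rho$; or*
2. *monotone $k$-submodular summands of curvature at most $c$, and $\Lambda=c^2$.*

*For every $n\ge C\Lambda/\varepsilon^2$ there is an instance all of whose $\varepsilon$-sparsifiers have size $\Omega(nk(1+\Lambda/\varepsilon^2))$.*

In this range, Theorem 2 is therefore optimal in all of $n,k,\rho,\varepsilon$. Theorem 3 is optimal whenever $c$ is bounded away from $1$, which is the setting of Theorem 1. As $c_F\to1$, a gap of $O(\log n)$ remains.

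The algorithm repeats a partial colouring step, as in [RR20, RR26], and imposes linear constraints, as in [LWZ25]. Each step uses Rothvoss's Gaussian projection [Rot17]. We control connected sets only, and we explicitly enforce only polynomially many constraints. Bansal, Svensson and Trevisan [BST19] used both ideas for additive cut sparsifiers, building on [FM99, BL06, HSS11]. Telescoping over dyadic scales with non-negative increments is the positive chaining of [B+26].

The new ingredient is Lemma 8. It finds a notion of connectivity that works for arbitrary functions of unbounded arity and loses no factor $\log n$ or $\log(1/\varepsilon)$.

Section 2 gives the algorithm. Sections 3 and 4 prove Theorems 2 and 3, and Appendix B proves Theorem 4.

## 2 The Core Algorithm

All norms are Euclidean. Let $\mu$ be a discrete probability distribution on vectors, which we call *tests*. For $\varphi$ in its support put
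$$H(\varphi)=\max\Big\{1,\ \ln\frac1{M\mu(\varphi)}\Big\}.$$
A vector $x$ *passes* $\mu$ if $|\langle\varphi,x\rangle|\le3\|\varphi\|\sqrt{H(\varphi)}$ for every test $\varphi$. There may be exponentially many tests, but sample access is enough to pass them all.

**Lemma 5.** *There are constants $\kappa,C_0>0$ with the following property. Let $m\ge C_0M$, and let $L\subseteq\mathbb R^m$ be a subspace of codimension at most $2M$. Given samples from a distribution $\mu$ on $\mathbb R^m$, one can efficiently find $x\in L\cap[-1,1]^m$ that passes $\mu$ and has at least $\kappa m$ coordinates equal to $-1$.*

The proof is in Appendix A. Numerical precision is treated in Remark 7.

A *$\Lambda$-system* for non-negative functions $f_1,\dots,f_m$ consists of a set $I\subseteq[m]$ with $|I|\ge m/2$, a subspace $L\subseteq\mathbb R^I$ of codimension at most $2M$, and a distribution $\mu$ on $\mathbb R^I$. We require that $\mu$ can be sampled in expected polynomial time, and that every $x\in L$ passing $\mu$ satisfies
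$$\Big|\sum_{i\in I}x_if_i(A)\Big|\le\sqrt{\frac{\Lambda M}{m}}\ \sum_{i=1}^mf_i(A)\qquad\forall A\in\mathcal D.\tag{1}$$

**Algorithm 1.** Let $C_1$ be a large constant and start with $w=(1,\dots,1)$. While $w$ has size greater than $C_1M(1+\Lambda/\varepsilon^2)$:

1. Compute a $\Lambda$-system $(I,L,\mu)$ for the functions $w_if_i$ with $w_i>0$.
2. Obtain $x\in\mathbb R^I$ from Lemma 5.
3. Replace $w_i$ by $(1+x_i)w_i$ for each $i\in I$.

**Theorem 6.** *Suppose step 1 can be done in polynomial time whenever $w$ is an $\varepsilon$-sparsifier. Then Algorithm 1 efficiently finds an $\varepsilon$-sparsifier of size $O(M(1+\Lambda/\varepsilon^2))$.*

*Proof.* Use Lemma 5 with failure probability $\delta/N$, and suppose all calls succeed. Let $m_j$ be the size before round $j$. Then $m_{j+1}\le(1-\kappa/2)m_j$, and there are at most $N$ rounds.

By (1), round $j$ multiplies each value of the sum by a factor in $1\pm\varepsilon_j$, where $\varepsilon_j=\sqrt{\Lambda M/m_j}$. These errors increase at least geometrically and never exceed $\varepsilon/\sqrt{C_1}$. Hence $\sum_j\varepsilon_j\le\varepsilon/4$ for large $C_1$. Any total of at most $\varepsilon/2$ keeps the product of the factors within $1\pm\varepsilon$. So $w$ is an $\varepsilon$-sparsifier throughout. ∎

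**Remark 7.** Lemma 5 projects a Gaussian vector onto a rational polytope. To work with finitely many bits, put $\eta=1/\lceil8N/\varepsilon\rceil$. Approximate the Gaussian vector to within distance $\eta$, project exactly by convex quadratic programming, and round each coordinate to a multiple of $\eta$.

The count of coordinates equal to $-1$ in Appendix A remains valid. Projection is $1$-Lipschitz, so each $x_i$ moves by at most $2\eta$. For any sum with non-negative terms, the additional relative errors total at most $2\eta N\le\varepsilon/4$, which the proof above allows. Each round adds $O(\log(1/\eta))$ bits to each weight.

## 3 Monotone Functions of Low Curvature

We delete from $V$ every pair whose marginal gains all vanish, so $|V|\le M$. If no pair remains, all summands are constant and one term suffices.

Consider functions $g_i:\mathcal D\to\mathbb R$ with $g_i(\varnothing)=0$, for $i\in I$. Write $g(A)=(g_i(A))_{i\in I}$ and $G_I(A)=\sum_{i\in I}g_i(A)$.

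**Lemma 8.** *Suppose we are given $a_{iv}\ge0$, $b_v>0$, $d>0$ and $K\ge1$ such that*

- *(A1) $0\le\Delta_vg_i(A)\le a_{iv}$ for all $i,v,A$;*
- *(A2) $\sum_{i\in I}a_{iv}\le Kb_v$ for all $v$, and $\sum_va_{iv}/b_v\le K/d$ for all $i$;*
- *(A3) $g_i(B)-g_i(A)\le\frac1d\max_{v\in B\setminus A}b_v$ for all $i$ and all $A\subsetneq B\in\mathcal D$.*

*Then there is a distribution $\mu$ on $\mathbb R^I$, which can be sampled in expected polynomial time, such that every $x$ passing $\mu$ satisfies*
$$\langle g(A),x\rangle^2=O\Big(\frac{\ln(2K)}d\ b(A)\Big(G_I(A)+\frac{b(A)}K\Big)\Big)\qquad\forall A\in\mathcal D.$$

We first deduce the main theorem.

*Proof of Theorem 2.* Scaling preserves $\rho$-boundedness. So let $f_1,\dots,f_m$ be the current weighted summands and $F$ their sum. Put
$$\ell_v=\sum_i\ell_{iv},\qquad\widehat p_i=\sum_v\frac{\ell_{iv}}{\ell_v},\qquad d=\frac m{2M},\qquad I=\{i:\widehat p_i\le1/d\}.$$
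Since $\sum_i\widehat p_i\le M$, we have $|I|\ge m/2$. Define $L$ by the equations $\sum_{i\in I}x_if_i(\varnothing)=0$ and $\sum_{i\in I}x_i\ell_{iv}=0$ for $v\in V$. Let
$$g_i(A)=f_i(A)-f_i(\varnothing)-\sum_{v\in A}\ell_{iv}.$$
For $x\in L$ we have $\sum_{i\in I}x_if_i(A)=\langle g(A),x\rangle$. If $\rho=1$, then $g=0$, and the point mass at $0$ gives a $0$-system.

Otherwise take $a_{iv}=(\rho-1)\ell_{iv}$, $b_v=(\rho-1)\ell_v$ and $K=\rho$. Conditions (A1) and (A2) are immediate. Condition (A3) follows from $\sum_{v\in B\setminus A}a_{iv}\le\widehat p_i\max_{v\in B\setminus A}b_v$.

We have $b(A)\le(\rho-1)F(A)$. Also,
$$g_i(A)\le(\rho-1)\sum_{v\in A}\ell_{iv}\le(\rho-1)\big(f_i(A)-g_i(A)\big),$$
so $G_I(A)\le(1-1/\rho)F(A)$. Lemma 8 therefore gives (1) with
$$\Lambda=O\big((\rho-1)(1-1/\rho)\ln(2\rho)\big)=O\big((\rho-1)\ln\rho\big),$$
where we used $1-1/\rho\le\min\{1,\ln\rho\}$. Now apply Theorem 6. ∎

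### 3.1 Sampling the Tests

Define a weighted graph on $V$, and a rate for each arc, by
$$\omega(u,v)=\sum_{i\in I}a_{iu}a_{iv},\qquad R(u,v)=\frac{d\,\omega(u,v)}{K^2b_v^2}\qquad(u\ne v).$$
Set $R(u,u)=0$. By (A2),
$$\sum_vR(u,v)\,b_v\le\frac d{K^2}\sum_ia_{iu}\sum_v\frac{a_{iv}}{b_v}\le b_u.\tag{2}$$

A *scale* is a number $s=2^j$ with $j\in\mathbb Z$. Put
$$V_s=\{v:b_v\ge s\},\qquad\sigma_s=\frac{s^2}{dK}.$$
For $r\in V_s$, the procedure $\mathrm{Grow}(r,s)$ opens each arc $(u,v)$ within $V_s$ independently with probability $R(u,v)/(1+R(u,v))$. It returns the set reachable from $r$ along open arcs.

A sample from $\mu$ is generated as follows.

1. Choose $r\in V$ uniformly. Choose a scale $s\le b_r$ with probability proportional to $s$. This probability is at least $s/(2b_r)$.
2. Let $C=\mathrm{Grow}(r,s)$. If $C\notin\mathcal D$, return $0$. Otherwise set $Z=C\cap V_{2s}$.
3. While $Z\ne\varnothing$, let $r'$ be its first element and let $D=\mathrm{Grow}(r',2s)$. If $D\not\subseteq Z$, return $0$. Otherwise remove $D$ from $Z$.
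4. Return $g(C)-\sum_Dg(D)$, where the sum is over the sets removed in step 3.

Call a nonempty set $C\subseteq V$ *$\sigma$-connected* if every split of $C$ into two nonempty parts cuts $\omega$-weight at least $\sigma$. Singletons qualify. For $v\in V_s$ define
$$h_s(v)=\sum_{u\in V_s}R(v,u)+\ln\frac{4K^3b_v^2}{s^2}.$$
Then $h_s(v)\ge1$, and $h_{2s}(v)\le h_s(v)$ for $v\in V_{2s}$.

**Lemma 9.** *If $C\subseteq V_s$ is $\sigma_s$-connected and $r\in C$, then $\mathrm{Grow}(r,s)$ returns $C$ with probability at least $e^{-h_s(C)}$.*

*Proof.* We use a known bound on the spanning trees $T$ of $C$ (cf. [OT17]):
$$\sum_T\prod_{uv\in T}\omega(u,v)\ge(\sigma_s/2)^{|C|-1}.\tag{3}$$
To see it, build a tree one edge at a time. When the forest has $j\ge2$ components, the edges joining different components have total weight at least $j\sigma_s/2$. Thus the weight products of all construction sequences sum to at least $|C|!\,(\sigma_s/2)^{|C|-1}$. Each tree arises from $(|C|-1)!$ sequences, which proves (3).

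Orient each tree $T$ away from $r$. Consider the event that the open arcs with tail in $C$ are exactly the arcs of $T$. These events are disjoint, and each makes the procedure return $C$. The event for $T$ has probability
$$\prod_{(u,v)\in T}R(u,v)\prod_{u\in C,\,v\in V_s}\frac1{1+R(u,v)}.$$
Every $v\in C\setminus\{r\}$ is the head of exactly one arc of $T$. By (3), the probabilities therefore sum to at least
$$\exp\Big(-\sum_{u\in C,\,v\in V_s}R(u,v)\Big)\prod_{v\in C\setminus\{r\}}\frac{s^2}{2K^3b_v^2}\ \ge\ e^{-h_s(C)}.\qquad∎$$

### 3.2 Proof of Lemma 8

For a partition $\mathcal P$ of a subset of $V$, let $\mathrm{cut}(\mathcal P)$ be the total $\omega$-weight of unordered pairs lying in different parts. The next lemma shows that $g$ is almost additive across a light cut.

**Lemma 10.** *If $\mathcal P$ partitions $B\in\mathcal D$, then $\big\|g(B)-\sum_{C\in\mathcal P}g(C)\big\|^2\le2\,\mathrm{cut}(\mathcal P)$.*

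*Proof.* Assume $B\neq\varnothing$ and fix $i$. Let $t_C=\sum_{v\in C}a_{iv}$ and $t=\sum_Ct_C$, and let $C^*$ maximise $t_C$. By (A1), both $g_i(B)-g_i(C^*)$ and $\sum_{C\ne C^*}g_i(C)$ lie in $[0,t-t_{C^*}]$. The square of their difference is thus at most
$$t(t-t_{C^*})\le t^2-\sum_Ct_C^2.$$
Summing the right-hand side over $i$ gives $2\,\mathrm{cut}(\mathcal P)$. ∎

*Proof of Lemma 8.* Fix $A\in\mathcal D$ and put $A_s=A\cap V_s$.

**Decomposition.** The union of two intersecting $\sigma$-connected sets is $\sigma$-connected. Hence the maximal $\sigma_s$-connected subsets of $A_s$ form a partition $\mathcal P_s$. These are the strong components of [BK96]. Each part of $\mathcal P_{2s}$ lies inside a part of $\mathcal P_s$.

We can obtain $\mathcal P_s$ from $\{A_s\}$ by repeatedly splitting a part along a cut of weight less than $\sigma_s$, because such a split never separates a $\sigma_s$-connected set. Therefore
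$$\mathrm{cut}(\mathcal P_s)\le\sigma_s|A_s|.\tag{4}$$

For $C\in\mathcal P_s$ define
$$\varphi_{s,C}=g(C)-\sum_{D\in\mathcal P_{2s},\,D\subseteq C}g(D).$$
Choose a scale $s_0$ so small that $A_{s_0}=A$ and $\sigma_{s_0}$ is below every positive edge weight. Then $\mathrm{cut}(\mathcal P_{s_0})=0$. Since $A_s=\varnothing$ for large $s$, telescoping and Lemma 10 give
$$g(A)=\sum_{s\ge s_0}\sum_{C\in\mathcal P_s}\varphi_{s,C}.\tag{5}$$

**Probabilities.** Fix $C\in\mathcal P_s$ and $r\in C$. The sampler returns $\varphi_{s,C}$ if it chooses $(r,s)$, grows $C$, and then grows the parts of $\mathcal P_{2s}$ inside $C$. By Lemma 9,
$$\mu(\varphi_{s,C})\ge\frac1M\cdot\frac s{2b_r}\cdot e^{-2h_s(C)}\ge\frac1Me^{-3h_s(C)}.$$
So $H(\varphi_{s,C})\le3h_s(C)$.

For every $t>0$, sums over scales satisfy $\sum_{s\le t}s\le2t$ and $\sum_{s\le t}s\ln(t/s)=O(t)$. Together with (2), this gives
$$\sum_{s\le b_v}s\,h_s(v)\le2\sum_uR(v,u)b_u+O(b_v\ln(2K))=O(b_v\ln(2K)).$$
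Summing over $v\in A$, we obtain
$$\sum_{s,C}s\,H(\varphi_{s,C})=O\big(b(A)\ln(2K)\big).\tag{6}$$

**Norms.** Fix $s$. Put $\zeta=\sigma_s|A_s|$ and $G_s=G_I(A_s)-G_I(A_{2s})$. Write $\varphi_{s,C}=y_C+z_C$, where $y_C=g(C)-g(C\cap A_{2s})$. Applying Lemma 10 to each set $C\cap A_{2s}$, and then (4), gives
$$\sum_C\|z_C\|^2\le2\,\mathrm{cut}(\mathcal P_{2s})\le8\zeta.$$

Next apply Lemma 10 to $\mathcal P_s$ and to its restriction to $A_{2s}$. It shows that $\sum_Cy_C$ equals $g(A_s)-g(A_{2s})$ plus two vectors, each of squared norm at most $2\zeta$. By (A1) and (A3), the entries of $g(A_s)-g(A_{2s})$ lie in $[0,2s/d]$, and they sum to $G_s$. The vectors $y_C$ are non-negative, so
$$\sum_C\|y_C\|^2\le\Big\|\sum_Cy_C\Big\|^2\le3\Big(\frac{2sG_s}d+4\zeta\Big).$$
It follows that
$$\sum_C\|\varphi_{s,C}\|^2\le\frac{12sG_s}d+40\zeta\le\frac{40s}d\Big(G_s+\frac{s|A_s|}K\Big).$$
Since $\sum_sG_s=G_I(A)$ and $\sum_ss|A_s|\le2b(A)$, we get
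$$\sum_{s,C}\frac{\|\varphi_{s,C}\|^2}s\le\frac{40}d\Big(G_I(A)+\frac{2b(A)}K\Big).\tag{7}$$

If $x$ passes $\mu$, then (5) gives $|\langle g(A),x\rangle|\le3\sum_{s,C}\|\varphi_{s,C}\|\sqrt{H(\varphi_{s,C})}$. The Cauchy–Schwarz inequality with (6) and (7) finishes the proof. ∎

## 4 Monotone $k$-Submodular Functions of Arbitrary Curvature

In Section 3, $b(A)$ could be as large as $(\rho-1)F(A)$. Diminishing returns allow a better choice of $b$. The conclusions of the next lemma are analogous to the residual bound and influence budget of [B+26]. We obtain them by a greedy procedure, so no minimisation oracle is needed.

**Lemma 11.** *Let $g_1,\dots,g_m$ be monotone $k$-submodular with $g_i(\varnothing)=0$. Let $G=\sum_ig_i$ and $a_v=G(\{v\})>0$. Suppose $\Gamma\ge1$ satisfies $a(A)\le\Gamma G(A)$ on $\mathcal D$. In time polynomial in the input and $\Gamma$, one can find numbers $b_v$ and $\pi_i\ge0$ such that*

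1. *$b_v\ge a_v/(2\Gamma)$ for all $v$, and $b(A)\le G(A)$ for all $A\in\mathcal D$;*
2. *$g_i(B)\le\pi_i\max_{v\in B}b_v$ for all $i$ and all nonempty $B\in\mathcal D$;*
3. *$\sum_i\pi_i\le8M$.*

*Proof.* We use the greedy algorithm of [WŽ16], restricted to a set $U\subseteq V$. It scans $e_1,\dots,e_n$. At $e_j$ it adds the pair of $U$ belonging to $e_j$ that has the largest marginal gain for $g_i$, if such a pair exists. Let $Z_j$ be the set after $j$ steps, and let $Z=Z_n$.

We claim that $g_i(B)\le2g_i(Z)$ for every $B\in\mathcal D$ with $B\subseteq U$. Let $O_j$ consist of $Z_j$ and the pairs of $B$ belonging to $e_{j+1},\dots,e_n$. If $B$ has a pair $v$ belonging to $e_j$, then monotonicity and diminishing returns give
$$g_i(O_{j-1})-g_i(O_j)\le\Delta_vg_i(O_{j-1}\setminus\{v\})\le\Delta_vg_i(Z_{j-1})\le g_i(Z_j)-g_i(Z_{j-1}).$$
Otherwise the left-hand side is at most $0$. Summing over $j$ proves the claim.

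The *gain vector* $z\in\mathbb R^V_{\ge0}$ of the run records the marginal gain of each chosen pair and is zero elsewhere. It satisfies $z(Z)=g_i(Z)$. By diminishing returns, $z(A)\le g_i(A\cap Z)\le g_i(A)$ for $A\in\mathcal D$.

Let $P=\{y\ge0:y(A)\le G(A)\ \forall A\in\mathcal D\}$. We maintain $y\in P$, initially $0$, and set $b=(a/\Gamma+y)/2$. Property 1 then always holds.

For each $i$ and each $\theta\in\{b_v:v\in V\}$, let $Z_{i,\theta}$ be the greedy set for $U=\{v:b_v\le\theta\}$. Put
$$\pi_i=2\max_\theta\frac{g_i(Z_{i,\theta})}\theta.$$
Property 2 follows from the claim. If property 3 holds, we stop.

Otherwise let $z^i$ be the gain vector of a maximising run for $i$, and let $z=\sum_iz^i\in P$. Then $\sum_vz_v/b_v\ge\sum_i\pi_i/2>4M$. Replace $y$ by $(1-\tau)y+\tau z$, where $\tau=1/(2\Gamma^2)$. This multiplies $b_v$ by $1+\tau t_v$, where
$$t_v=\frac{z_v-y_v}{2b_v}\in[-1,\Gamma],\qquad\sum_vt_v\ge M.$$
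Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, the potential $\sum_v\ln b_v$ increases by at least $\tau M-\tau^2\Gamma^2M=M/(4\Gamma^2)$. We always have $a_v/(2\Gamma)\le b_v\le a_v$, so there are at most $4\Gamma^2\ln(2\Gamma)$ updates. ∎

*Proof of Theorem 3.* If $c\le1/2$, apply Theorem 2 with $\rho=1/(1-c)$, for which $(\rho-1)\ln\rho\le4c^2$.

If $c>1/2$, it suffices to achieve $\Lambda=O(\ln(2\gamma))$. We run Algorithm 1 on the functions $f_i-f_i(\varnothing)$. In each round, $L$ is defined by $\sum_{i\in I}x_iw_if_i(\varnothing)=0$. Thus $\sum_iw_if_i(\varnothing)$ is preserved up to the rounding in Remark 7, and the output is also an $\varepsilon$-sparsifier of $F$.

Let $g_1,\dots,g_m$ be the current weighted functions and $G$ their sum. Put $a_{iv}=g_i(\{v\})$ and $a_v=\sum_ia_{iv}$. Initially $G(A)\ge(1-c_F)a(A)$ by the definition of curvature, and $G(A)\ge a(A)/n$ by monotonicity. So initially $a(A)\le\gamma G(A)$. As long as $w$ is an $\varepsilon$-sparsifier, Lemma 11 therefore applies with $\Gamma=3\gamma$.

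Take $b$ and $\pi$ from that lemma. Let $\widehat p_i=\sum_va_{iv}/a_v$ be the singleton scores used in [KK24], and set
$$K=2\Gamma,\qquad d=\frac m{18M},\qquad I=\{i:\widehat p_i+\pi_i\le1/d\}.$$
Since $\sum_i(\widehat p_i+\pi_i)\le9M$, we have $|I|\ge m/2$.

Condition (A1) follows from monotonicity and diminishing returns. Condition (A2) follows from $a_v\le Kb_v$. Condition (A3) follows from $g_i(B)-g_i(A)\le g_i(B\setminus A)$ and property 2. Both $b(A)$ and $G_I(A)$ are at most $G(A)$, so Lemma 8 gives an $O(\ln(2\gamma))$-system. Now apply Theorem 6. ∎

## A Proof of Lemma 5

We use three standard facts about a standard Gaussian vector $\xi$ in a Euclidean space; see [Led01, Rot17].

- (G1) (Šidák's lemma.) For symmetric slabs $S_j$, we have $\mathbb P[\xi\in\bigcap_jS_j]\ge\prod_j\mathbb P[\xi\in S_j]$.
- (G2) For a closed set $S$, we have $\mathbb P[\mathrm{dist}(\xi,S)\ge t]\cdot\mathbb P[\xi\in S]\le e^{-t^2/4}$.
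- (G3) For a $1$-Lipschitz function $\psi$, we have $\mathbb P[|\psi(\xi)-\mathbb E\psi(\xi)|>t]\le2e^{-t^2/2}$.

**Likely tests.** Let $\theta=\delta/(12M^2)$. Draw $\lceil8\theta^{-1}\ln(3/(\theta\delta))\rceil$ samples from $\mu$, and let $\widehat\mu$ be their empirical distribution. At most $1/\theta$ tests have $\mu(\varphi)\ge\theta$. By the Chernoff bound, with probability at least $1-\delta/3$ all of them have $\widehat\mu(\varphi)\ge\mu(\varphi)/2$. Fix such a sample.

Define $\widehat H$ from $\widehat\mu$ as $H$ was defined from $\mu$. For each sampled $\varphi$, choose a rational $t_\varphi$ between $2\|\varphi\|\widehat H(\varphi)^{1/2}$ and $1.1$ times that value. Let
$$Q=\{x\in L:|\langle\varphi,x\rangle|\le t_\varphi\text{ for all sampled }\varphi\}.$$
If $\mu(\varphi)\ge\theta$, then $\widehat H(\varphi)\le H(\varphi)+\ln2\le1.7H(\varphi)$. As $2.2\sqrt{1.7}<3$, every $x\in Q$ satisfies the required inequality for these tests.

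**Many tight coordinates.** This step follows [Rot17]. Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $\xi_L$ be its projection onto $L$. Let $x(\xi)$ be the point of $Q\cap[-1,1]^m$ nearest to $\xi$.

The slab of a sampled test $\varphi$ contains $\xi_L$ with probability at least
$$1-2e^{-2\widehat H(\varphi)}\ge\exp\big(-4e^{-2\widehat H(\varphi)}\big)\ge\exp\big(-2M\widehat\mu(\varphi)\big).$$
A slab $|x_j|\le1$ contains $\xi_L$ with probability at least $1/e$. For $J\subseteq[m]$ put $Q_J=\{x\in Q:|x_j|\le1\ \forall j\in J\}$. By (G1), $\mathbb P[\xi_L\in Q_J]\ge e^{-2M-|J|}$.

For small $\kappa$ and large $C_0$, each of the following events has probability at least $5/6$.

- $\mathrm{dist}(\xi_L,Q_J)^2\le m/100$ for all $J$ with $|J|\le2\kappa m$. By (G2), the failure probability is at most $(e/(2\kappa))^{2\kappa m}e^{2M+2\kappa m-m/400}$.
- $\|\xi-\xi_L\|^2\le m/100$. This follows from Markov's inequality, since the mean is at most $2M$.
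- $\mathrm{dist}(\xi,[-1,1]^m)^2\ge m/10$. This follows from Chebyshev's inequality, since $\mathbb E(|\xi_1|-1)_+^2>0.15$.

Suppose all three hold, and let $J=\{j:|x_j(\xi)|=1\}$. Removing inactive constraints from a convex program preserves its optimum, so $x(\xi)$ is also the nearest point of $Q_J$. If $|J|\le2\kappa m$, then $\|\xi-x(\xi)\|^2\le m/50$, contradicting the third event. Since $m\ge C_0$ is large, the contradiction persists if $\xi$ is first moved by distance at most $1$, as in Remark 7.

Hence $|J|>2\kappa m$ with probability at least $1/2$. We try up to $\lceil\log_2(3/\delta)\rceil$ independent vectors $\xi$ and keep the first success. All attempts fail with probability at most $\delta/3$. After a success, one of $\pm x(\xi)$ has at least $\kappa m$ coordinates equal to $-1$, and we return it.

**Unlikely tests.** Projection onto a symmetric convex set is odd and $1$-Lipschitz. Thus $\langle\varphi,x(\xi)\rangle$ has mean zero and is $\|\varphi\|$-Lipschitz in $\xi$. By (G3),
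$$\mathbb P\Big[|\langle\varphi,x(\xi)\rangle|>2\|\varphi\|\sqrt{H(\varphi)}\Big]\le2e^{-2H(\varphi)}\le2M^2\mu(\varphi)^2.$$
Conditioning on success at most doubles this probability. The sum over all tests with $\mu(\varphi)<\theta$ is then at most $4M^2\theta=\delta/3$. The total failure probability is at most $\delta$. ∎

## B Lower Bounds

Let $\beta\ge-1$ be nonzero, and let $\varepsilon\le\min\{1,|\beta|\}/5500$. Put
$$\alpha=\frac1{100\max\{1,|\beta|\}},\qquad\tau=\frac{11\varepsilon}{|\beta|}\le\frac\alpha5,\qquad q=\Big\lceil\frac{6\alpha\ln(2/\alpha)}{\tau^2}\Big\rceil.$$
Take disjoint sets $X$ and $Y$ of size $q$. For $x\in X$ and $y\in Y$ define a set function on $X\cup Y$ by
$$f_{xy}(A)=\mathbf 1[x\in A]+\mathbf 1[y\in A]+\beta\,\mathbf 1[x,y\in A].$$
A sparsifier of their sum yields an estimator of averages. We bound the number of inputs this estimator must read, in the spirit of [CEG95].

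**Lemma 12.** *Every $\varepsilon$-sparsifier $w$ of $F=\sum_{x,y}f_{xy}$ has size $\Omega(q^2)$.*

*Proof.* For $S\subseteq X$ and $T\subseteq Y$ we have $F(S\cup T)=q(|S|+|T|)+\beta|S||T|$. Write $w(S,y)=\sum_{x\in S}w_{xy}$. Subtracting the errors at $S$ and at $T$ from the error at $S\cup T$ gives
$$|\beta|\,\Big|\sum_{y\in T}\big(w(S,y)-|S|\big)\Big|\le\varepsilon\big(2q(|S|+|T|)+|\beta||S||T|\big).$$
If $|S|\le3\alpha q$ and $|T|\ge\alpha q$, the right-hand side is at most $|\beta|\tau q|T|$. Consider positive and negative deviations separately. It follows that for each such $S$, at most $2\alpha q$ elements $y$ have $|w(S,y)-|S||>\tau q$.

Let $w$ have size $Dq$. The set $Y'$ of elements $y$ with at most $2D$ nonzero weights $w_{xy}$ has size at least $q/2$.

For $p\in\{\alpha,\alpha+5\tau\}$, include each $x$ in $S$ independently with probability $p$. By the Chernoff bound, $||S|-pq|\le\tau q$ except with probability $2e^{-q\tau^2/(6\alpha)}\le\alpha$. When this inequality holds, $|S|\le3\alpha q$. So for a uniformly random $y\in Y'$,
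$$\mathbb P\big[\,|w(S,y)/q-p|>2\tau\,\big]\le\alpha+4\alpha.$$
Hence for some fixed $y\in Y'$, comparing $w(S,y)/q$ with $\alpha+2.5\tau$ distinguishes the two values of $p$, with error probabilities summing to at most $10\alpha$.

This test reads at most $2D$ independent bits. The Kullback–Leibler divergence between their two joint distributions is at most
$$2D\cdot\frac{25\tau^2}{\alpha(1-\alpha)}\le\frac{52D\tau^2}\alpha.$$
By the Bretagnolle–Huber inequality [Tsy09], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore
$$D\ge\frac{\alpha\ln(1/(20\alpha))}{52\tau^2}=\Omega(q).\qquad∎$$

*Proof of Theorem 4.* The $nk$ functions $\mathbf 1[v\in A]$ belong to both classes, and a sparsifier of their sum must keep all of them. This gives $\Omega(nk)$.

Take $\beta=\rho-1$ in case 1 and $\beta=-c$ in case 2. If $\varepsilon>|\beta|/5500$, then $\Lambda\le\beta^2=O(\varepsilon^2)$ and we are done.

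Otherwise Lemma 12 applies, and in both cases $q=\Theta(\Lambda/\varepsilon^2)$. For large $C$ we have $n\ge2q$. Choose $\lfloor n/(2q)\rfloor$ disjoint blocks of $2q$ elements of $E$. For each block and each label $j\in[k]$, place a copy of the construction on the pairs $(e,j)$ with $e$ in that block.

Each summand has marginal gain $1$ or $1+\beta$ on its two pairs, and $0$ elsewhere. In case 1 it is $\rho$-bounded. In case 2 it is monotone, has diminishing returns, and has curvature $c$.

Every subset of the pairs of one copy lies in $\mathcal D$, and all other copies vanish on it. A sparsifier must therefore sparsify each copy separately. By Lemma 12 its size is
$$\Omega\big(k\lfloor n/(2q)\rfloor q^2\big)=\Omega(nk\Lambda/\varepsilon^2).$$
The larger of the two lower bounds proves the theorem. ∎
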